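\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\order}{\mathcal{O}}

\begin{document}

\title{A Short and Self-Contained Proof of Robust Recovery for\\
Convolutive Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Degleris and Gillis gave a recovery guarantee for convolutive nonnegative matrix
factorization (CNMF) under separability and bounded noise. We give an elementary proof that
imports no perturbation theorem. Its main ingredient is a half-page analysis of the successive
projection algorithm, based on the variance identity. The resulting noise tolerance is explicit
and scale invariant, and it is of order $\sqrt\delta$ rather than $\delta$ in the separation
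$\delta$ of the sources. We also show that the guarantee is false as originally printed: two
conditions used implicitly in its proof have to be stated, and the last line of the algorithm
has to be corrected. We prove the corrected statement, and show that no algorithm can succeed
if either condition is simply dropped.
\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) explains the columns of a data matrix as nonnegative
combinations of a few nonnegative vectors. When the columns are indexed by time, as in audio or
neural recordings, the recurring patterns last for several columns. Convolutive NMF (CNMF),
introduced by Smaragdis~\cite{smaragdis}, accounts for this by writing the data as a sum of $K$
patterns of duration $L$, each convolved with its own activation sequence.

NMF becomes tractable when every basis vector occurs, up to scale, as a column of the
data~\cite{arora2012}. Such problems are called separable, and a standard method for them is the
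successive projection algorithm (SPA)~\cite{araujo}. Gillis and Vavasis~\cite{gv} proved that
SPA is robust to noise, by combining strong convexity with a case analysis over the vertices of
a truncated simplex. Arora et al.~\cite{arora2013} analyzed a closely related greedy method.
Geometric analyses were later given by Jin et al.~\cite{jin} and by Barbarino and
Gillis~\cite{bg}. The latter also showed that the error of SPA can be quadratic in the
conditioning.

Degleris and Gillis~\cite{dg} carried separability over to CNMF. Their
Locate-Estimate-Cluster-Sort algorithm (LECS) runs SPA, solves one nonnegative least squares
(NNLS) problem, and then groups and orders the rows of the solution. Their main
result~\cite[Theorem~3]{dg} asserts that LECS recovers the activation sequences under bounded
noise. Its proof, the only one we know of, imports the theorem of Gillis and Vavasis and a
perturbation theorem of L\"otstedt~\cite{lotstedt}. It continues with separate lemmas on
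normalization, on cosines, on clustering and on sorting.

\subsection{Contribution and Outline of the Paper}

We prove the recovery guarantee from first principles, in three steps.
\begin{itemize}
\item The variance identity shows that the column selected by SPA puts almost all of its weight
on one new vertex. This replaces the appeal to~\cite{gv}.
\item The NNLS solution fits the data at least as well as the true coefficients do. This
replaces the appeal to~\cite{lotstedt}.
\item The triangle inequality for unit vectors shows that every comparison made by the algorithm
has the right outcome. This replaces the cosine, clustering and sorting lemmas, and it improves
$\delta$ to $\sqrt\delta$.
\end{itemize}
The algorithm, the thresholding argument and the use of a gap between cosines are due
to~\cite{dg}. Up to constants, the bound on SPA is that of~\cite{gv}, as is the plan of using
strong convexity inside an induction over the steps. Measuring noise by the distance to the
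simplex follows~\cite{jin}. Our contribution is the shorter argument.

We cannot prove~\cite[Theorem~3]{dg} word for word, because in that form it is false, for LECS
and for any other algorithm. We prove it with the two conditions that its original proof uses
without stating, and with a corrected output step (Theorem~\ref{thm:noisy}). We also obtain the
same conclusion from hypotheses closer to the printed ones, using a simpler algorithm
(Theorem~\ref{thm:heads}).

Section~\ref{sec:setup} lists the assumptions. Section~\ref{sec:recovery} recalls LECS and states
the guarantees, and Section~\ref{sec:general} removes clustering and sorting.
Section~\ref{sec:examples} justifies each correction by a counterexample. The proof of the noisy
guarantee occupies the Appendix and does not depend on these examples.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The largest
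and smallest $p$-norms of a column of $B$ are $\|B\|_{p,col}$ and $\|B\|_{-p,col}$. Rows of
matrices are treated as vectors, and $e_j$ is the $j$th unit vector. The delay $S$ acts on
$\reals^T$ by $Sx=(0,x_1,\dots,x_{T-1})$, so that $\|Sx\|\le\|x\|$. Finally,
$\cos(x,y)=\langle x,y\rangle/(\|x\|\|y\|)$, which is taken to be $0$ if $x$ or $y$ is zero.

\section{Problem Setup and the Separability Conditions}
\label{sec:setup}

The unknowns are $W_1,\dots,W_L\in\reals_+^{N\times K}$ and $H\in\reals_+^{K\times T}$, with rows
$h_1,\dots,h_K$. We observe
\[
\tilde X=X+E,\qquad X=\sum_{k=1}^K\sum_{a=0}^{L-1}W_{a+1}[:,k]\,(S^ah_k)^\top,
\]
and wish to recover the $h_k$ up to order and scale.

\subsection{Reformulation as Constrained NMF}

Let $R=KL$. Then $X=VG$, where the $R$ columns of $V$ are the vectors $W_{a+1}[:,k]$ and the $R$
rows of $G$ are the vectors $S^ah_k$. We index both by pairs $i=(k,a)$ with $0\le a<L$. Moving the
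column sums $w_{k,a}=\|W_{a+1}[:,k]\|_1$ from $V$ to $G$ gives $X=V'G'$, where each column of $V'$
sums to one and $G'$ has rows
\[
g_{k,a}=w_{k,a}\,S^ah_k .
\]
These are the matrices $V'$ and $G'$ of~\cite{dg}. Let $\sigma$ be the smallest singular value of
$V'$, let $\kappa$ be its condition number, and let $\gamma=\|G'\|_{2,col}$.

\subsection{Convolutive Separability}

\begin{definition}[Convolutive separable, \cite{dg}]
Let $\delta>0$ and $\epsilon\ge0$, and let $A$ be a diagonal matrix with positive diagonal. The
problem is \emph{convolutive separable} if the following hold.
\begin{itemize}
\item[(A)] Every column of $VA$ is a column of $X$. We call these columns \emph{anchors}.
\item[(B)] $\cos(S^ah_k,h_m)\le1-\delta$ for $k\ne m$ and $0\le a<2L$, and
$\cos(S^ah_k,S^bh_k)\le1-\delta$ for $1\le a<b<L$.
\item[(C)] $V$ has rank $R$.
\item[(D)] $\|E\|_{1,col}\le\epsilon$.
\end{itemize}
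\end{definition}

The clustering and sorting proofs in~\cite{dg} use more than this, in two ways. First, they apply
the bound $1-\delta$ to every mismatched pair that the algorithm compares. That is, they use (B)
in the form
\begin{itemize}
\item[(B$^*$)] $\cos(S^ah_k,S^bh_m)\le1-\delta$ whenever $(k,a)\ne(m,b)$, $0\le a\le2L-2$ and
$0\le b<L$.
\end{itemize}
Second, they treat a delayed row of $G'$ as being at least as long as the shortest undelayed row,
although a delay discards entries. The shortest row is longer than the threshold $t$ of the
algorithm, by~\eqref{eq:basic} below. We need only the following weaker property, with $q=L-1$:
\begin{itemize}
\item[(E$_q$)] $\|S^qg_i\|\ge t$ for every row $g_i$ of $G'$.
\end{itemize}
Under the threshold condition~\eqref{eq:thresh}, this is automatic if the anchors can be chosen
outside the last $q$ columns of $X$.

\section{Algorithm Description and Recovery Guarantee}
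\label{sec:recovery}

\subsection{Description of the LECS Algorithm}

The inputs are $\tilde X$, $K$, $L$ and a threshold $t>0$. Ties are broken arbitrarily.
\begin{itemize}
\item \textbf{Locate.} Form $Y$ from $\tilde X$ by zeroing the columns of $1$-norm at most $t$ and
dividing the others by their $1$-norms. Run $R$ steps of SPA on $Y$: each step selects a column
farthest from the span of the columns already selected. As in the analysis of~\cite{dg}, let
$\tilde V$ consist of the selected columns of $Y$.
\item \textbf{Estimate.} Let $\tilde G\ge0$ minimize $\|\tilde V\tilde G-\tilde X\|_F$. Call its
rows $\tilde g_i$.
\item \textbf{Cluster.} Compute $\mu(i,j)=\max_{0\le\ell<L}\cos(S^\ell\tilde g_i,\tilde g_j)$ for
all $i,j$. Repeat $K$ times: take an unused index $i$, and group it with the $L-1$ other unused
indices $j$ for which $\max\{\mu(i,j),\mu(j,i)\}$ is largest.
\item \textbf{Sort.} Within each group, place $i$ before $j$ if $\mu(i,j)\ge\mu(j,i)$.
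\end{itemize}
The output $\tilde h_1,\dots,\tilde h_K$ consists of the first row of each group. Locate performs
$R$ Gram--Schmidt updates of an $N\times T$ matrix, and the values $\mu(i,j)$ require $R^2L$
cosines in $\reals^T$. The cost is therefore $\order(NTKL+TK^2L^3)$ flops and one NNLS solve.

In~\cite{dg}, the output for a sorted group $z_0,\dots,z_{L-1}$ is instead its \emph{de-shifted
average}, the vector with entries
\begin{equation}\label{eq:average}
\frac1{n_j}\sum_{a=0}^{n_j-1}z_a[j+a],\qquad n_j=\min(L,T-j+1).
\end{equation}
(The printed formula has $T-j$ in place of $T-j+1$, which leaves the last entry undefined.) This
average can be wrong without any noise; see Example~\ref{ex:average}. Our guarantee covers it
whenever it is right on noiseless data.

\subsection{Guarantee for the Exact Problem}

Without noise, Definition~1 suffices as it stands: the rows of $H$ can be recognized as the rows
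that have no predecessor.

\begin{theorem}[Exact Recovery]\label{thm:exact}
Assume $E=0$, (A), (B), (C) and $0<t<\|VA\|_{-1,col}$. Then $\tilde G=G'$ up to the order of the
rows, and $g_{1,0},\dots,g_{K,0}$ are exactly the rows that are not a positive multiple of any
$Sg_i$. Hence the factorization satisfying (A), (B), (C) is unique up to permutation and scaling.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:estimate} with $\epsilon=0$. If $b\ge1$, then $g_{m,b}$ is a
positive multiple of $Sg_{m,b-1}$. If $g_{m,0}$ were a positive multiple of $Sg_{k,a}$, then $h_m$
would be a positive multiple of $S^{a+1}h_k$. For $k\ne m$ this contradicts (B). For $k=m$ it is
impossible, since a delay moves the first nonzero entry. So $X$ determines $H$ up to permutation
and scaling. As $G$ has full row rank, $X$ and $H$ determine $V$.
\end{proof}

\subsection{Guarantee for the Noisy Problem}

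\begin{theorem}[Noisy Recovery]\label{thm:noisy}
Assume (A), (C) and (D). Let $0<\delta\le4$ and $t>0$ satisfy
\begin{gather}
\epsilon+t<\|VA\|_{-1,col},\label{eq:thresh}\\
\theta:=\frac{\sqrt{RT}\,\kappa^2\gamma\,\epsilon}{\sigma t^2}\le\frac{\sqrt\delta}{1500}.
\label{eq:noise}
\end{gather}
\begin{itemize}
\item[(i)] The rows of $\tilde G$ can be labeled so that
$\cos(\tilde g_{k,a},S^ah_k)>1-\delta/18$ for all $(k,a)$.
\item[(ii)] If (B$^*$) and (E$_{L-1}$) hold, then the sorted groups of LECS are
$(\tilde g_{k,0},\dots,\tilde g_{k,L-1})$ for $1\le k\le K$. Thus, in $\order(NTKL+TK^2L^3)$ flops
and one NNLS solve, LECS returns vectors such that, for some permutation $P$,
\begin{equation}\label{eq:conclusion}
\min_k\ \cos(h_k,\tilde h_{P(k)})>1-\delta/18 .
\end{equation}
\item[(iii)] Part (ii) remains true for the output~\eqref{eq:average}, provided that for each $k$
the de-shifted average of $g_{k,0},\dots,g_{k,L-1}$ is a multiple of $h_k$. This is so, for
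instance, when the last $L-1$ columns of $H$ vanish.
\end{itemize}
\end{theorem}

The proof is in the Appendix. For comparison, \cite[Theorem~3]{dg} claims the weaker bound
$1-\delta/2$ in~\eqref{eq:conclusion}. It assumes Definition~1, condition~\eqref{eq:thresh}, and
\begin{equation}\label{eq:printed}
t>1,\qquad \|VA\|_{2,col}>1,\qquad
\rho:=\frac{C_a\sigma}{\sqrt R\,\kappa^2}-\frac\epsilon t>0,\qquad
\epsilon<\frac{C_b\,\rho\,\delta}{\gamma\sqrt T},
\end{equation}
with unspecified universal constants $C_a,C_b$. That claim says nothing for $\delta>4$. For
$\delta\le4$, the inequalities~\eqref{eq:printed} give
$\theta<C_aC_b\delta/t^2\le2C_aC_b\sqrt\delta$. They therefore imply~\eqref{eq:noise} for any
constants with $C_aC_b\le1/3000$.

\section{Generalization}
\label{sec:general}

The predecessor test of Theorem~\ref{thm:exact} is itself robust, and it can replace both Cluster
and Sort. It needs only (E$_1$) and
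\begin{itemize}
\item[(B$'$)] $\cos(S^ah_k,h_m)\le1-\delta$ for all $k,m$ and $1\le a\le L$.
\end{itemize}
For $k\ne m$ this is already part of (B), so the only addition is the case $k=m$. Condition
(E$_1$) holds as soon as the last column of $X$ is not needed as an anchor. For $L\ge2$, the two
conditions follow from (B$^*$) and (E$_{L-1}$); for $L=1$ there is nothing to select.

\begin{theorem}[Recovery without Clustering or Sorting]\label{thm:heads}
Assume the hypotheses of Theorem~\ref{thm:noisy}(i), together with (B$'$) and (E$_1$). Then the
$K$ rows $\tilde g_j$ with the smallest scores $\max_i\cos(S\tilde g_i,\tilde g_j)$
satisfy~\eqref{eq:conclusion}. They are found in $\order(NTKL)$ flops and one NNLS solve.
\end{theorem}

The proof is given at the end of the Appendix.

\section{Counterexamples}
\label{sec:examples}

We now show that the printed statement needs correction, whatever the constants $C_a,C_b>0$. In
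each example $V'$ is a permutation matrix of order at most $6$, $t=2$, $\delta\le1/2$, and the
anchors have norm at least $3$. Hence~\eqref{eq:thresh} and~\eqref{eq:printed} hold once
$\epsilon\gamma\sqrt T/\delta$ is small enough, and the claimed cosine is at least $3/4$.

Since $2(3/4)^2>1$, no vector has cosine at least $3/4$ with each of two orthogonal vectors. The
first two examples exhibit a single input $(\tilde X,K,L,t)$ that arises from two instances with
orthogonal activation sequences. Every algorithm fails on one of the two.

\begin{example}[Condition (B) is too weak for any algorithm]\label{ex:self}
Let $K=1$, $L=N=2$, $T=4n$ and $\delta=1/2$. Let $h[j]=3\max(0,1-|j-2n|/n)$ for even $j$, and
$h[j]=0$ for odd $j$. Let $\tilde X$ have rows $h$ and $Sh$. This is a noiseless instance with
activation $h$ and $V=I$. It is also an instance with activation $Sh$ and $V=[e_2\ e_1]$, whose
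noiseless rows are $S^2h$ and $Sh$, so that $\epsilon=6/n$. Both instances have $\gamma=3$ and, for
$n\ge2$, satisfy (A)--(D) and (E$_1$). As $n\to\infty$ we have $\epsilon\sqrt T\to0$. However,
$h\perp Sh$.
\end{example}

\begin{example}[A boundary condition is needed by any algorithm]\label{ex:boundary}
Let $K=1$, $L=N=2$, $T=7$ and $s,\zeta\in(0,1)$. Let $\tilde X$ have rows $3e_7$ and
$3(e_6+se_2)$. It arises from both of the instances
\[
\begin{array}{llll}
h=3(e_6+se_2), & V=[e_2\ e_1], & \epsilon=3s, & \delta=1/2;\\[2pt]
h'=3e_7+3\zeta(e_5+se_1), & V=\operatorname{diag}(1,1/\zeta), & \epsilon=3\zeta, &
\delta=1-(1+s^2)^{-1/2}.
\end{array}
\]
Both have $\gamma=3$ and anchors in columns $6$ and $7$. Both satisfy (A)--(D) and (B$^*$), because
the only nonzero cosine to be checked is $\cos(S^2h',h')\le(1+s^2)^{-1/2}$. The noise conditions
hold if we take first $s$ and then $\zeta$ small. However, $h\perp h'$.
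\end{example}

\begin{example}[Averaging can fail without noise]\label{ex:average}
Let $K=1$, $L=N=2$, $T=4$, $E=0$, $h=3(e_1+e_4)$ and $V=\operatorname{diag}(1,M)$ with $M\ge1$.
Then (A)--(D), (B$^*$) and (E$_1$) hold with $\delta=1/2$. The rows of $G'$ are $h$ and $3Me_2$.
Their de-shifted average is $\frac32(1+M)e_1+3e_4$, and its cosine with $h$ tends to
$1/\sqrt2<3/4$ as $M\to\infty$.
\end{example}

\begin{example}[Cluster needs more than (B) and (B$'$)]\label{ex:cluster}
Let $K=2$, $L=3$, $T=12$, $E=0$, $V=I$, $h_1=3e_1$ and $h_2=3(e_4+e_{12})$. Then (A)--(D), (B$'$)
and (E$_2$) hold with $\delta=1/4$. The row $3e_3$ has similarity $1$ with each of the rows $3e_1$,
$3e_2$ and $3e_5$. So Cluster may form the group $\{3e_2,3e_3,3e_5\}$, all of whose members are
orthogonal to $h_1$ and $h_2$. The rule of Theorem~\ref{thm:heads} succeeds on this instance.
\end{example}

\section{Conclusion}

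Robust recovery for separable CNMF follows from the variance identity, the optimality of the NNLS
solution, and the triangle inequality. Separability and full rank are enough to recover all $KL$
delayed sequences approximately. Further conditions serve only to decide which of them are
undelayed, and Examples~\ref{ex:self} and~\ref{ex:boundary} show that some such conditions are
unavoidable. We do not claim that the noise bound~\eqref{eq:noise} is optimal.

\appendix
\section{Appendix}

\subsection{Robustness of SPA}

Let $v_1,\dots,v_R$ be the columns of $V'$. Each has norm at most $\kappa\sigma$, the largest
singular value of $V'$.

\begin{lemma}[SPA]\label{lem:spa}
Suppose that every nonzero column of $Y$ is within distance $\eta$ of the convex hull of the
$v_i$, and that every $v_i$ is within $\eta$ of a column of $Y$. If $\beta:=40\kappa^2\eta$
satisfies $\sqrt R\,\beta\le\sigma/3$, then the $R$ columns selected by SPA can be matched with
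$v_1,\dots,v_R$ so that each is within $\beta$ of its match.
\end{lemma}

\begin{proof}
Suppose that $y_1,\dots,y_s$ have been selected, where $0\le s<R$, and that $\|y_i-v_i\|\le\beta$
for $i\le s$ after renumbering. Let $Q$ be the orthogonal projector onto
$\{y_1,\dots,y_s\}^\perp$, and put $u_i=Qv_i$ and $r=\max_i\|u_i\|\le\kappa\sigma$.

For $i\le s$ we have $u_i=Q(v_i-y_i)$. For $i>s$, the vector $u_i$ is $v_i$ plus a combination of
$y_1,\dots,y_s$, and the matrix $[y_1\cdots y_s\ v_{s+1}\cdots v_R]$ has smallest singular value at
least $\sigma-\sqrt R\,\beta\ge2\sigma/3$. Therefore
\begin{equation}\label{eq:separated}
\|u_i\|\le\frac\sigma3\quad(i\le s),\qquad r\ge\frac{2\sigma}3,\qquad
\|u_i-u_j\|\ge\frac{2\sqrt2\,\sigma}3\quad(s<i<j).
\end{equation}

The next selected column $y$ maximizes $\|Qy\|$, so $\|Qy\|\ge r-\eta>0$. Hence $y\ne0$, and $y$ is
within $\eta$ of a convex combination $\sum_ic_iv_i$. The point $u=\sum_ic_iu_i$ then satisfies
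$r-2\eta\le\|u\|\le r$. The variance identity
$\sum_ic_i\|u_i-u\|^2=\sum_ic_i\|u_i\|^2-\|u\|^2$ gives
\begin{equation}\label{eq:variance}
\sum_ic_i\Big[\,r^2-\|u_i\|^2+\|u_i-u\|^2\Big]=r^2-\|u\|^2\le4\kappa\sigma\eta .
\end{equation}
Every bracket is nonnegative. By~\eqref{eq:separated}, every bracket is at least $2\sigma^2/9$,
except possibly for one index $p>s$. Indeed, $r^2-\|u_i\|^2\ge\sigma^2/3$ for $i\le s$, and at most
one $i>s$ has $\|u_i-u\|<\sqrt2\,\sigma/3$. The exception does occur, because
$4\kappa\sigma\eta\le\sigma^2/30$. Now~\eqref{eq:variance} yields $1-c_p\le18\kappa\eta/\sigma$, and
so
\[
\|y-v_p\|\le\eta+2\kappa\sigma(1-c_p)\le37\kappa^2\eta\le\beta .
\]
This completes the induction.
\end{proof}

\subsection{Error after the Estimation Step}

In any norm, nonzero vectors $x,y$ satisfy the Massera--Sch\"affer inequality~\cite{ms}
\begin{equation}\label{eq:normalize}
\left\|\frac x{\|x\|}-\frac y{\|y\|}\right\|
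=\left\|\frac{x-y}{\|x\|}+\frac{\|y\|-\|x\|}{\|x\|}\,\frac y{\|y\|}\right\|
\le\frac{2\|x-y\|}{\|x\|}.
\end{equation}
By~\eqref{eq:thresh}, the $i$th anchor equals $\lambda v_i$ for some $\lambda>t+\epsilon$. By (C),
the corresponding column of $G'$ is $\lambda e_i$. Together with $\sigma\le\|v_1\|\le\|v_1\|_1$,
this gives
\begin{equation}\label{eq:basic}
\|g_i\|>t\ \text{ for all } i,\qquad \gamma>t,\qquad \sigma\le1 .
\end{equation}

\begin{lemma}[Estimation]\label{lem:estimate}
Assume (A), (C), (D), \eqref{eq:thresh} and $\theta\le1/750$. Then, after reordering the rows of
$\tilde G$, we have $\|\tilde G-G'\|_F\le243\,\theta t$.
\end{lemma}

\begin{proof}
By~\eqref{eq:basic}, $\epsilon/t\le\sqrt R\,\kappa^2\epsilon/(\sigma t)\le\theta<1$. Suppose that a
column $\tilde x$ of $\tilde X$ survives the threshold. Then $\|\tilde x\|_1>t>\epsilon$, so its
noiseless version $x$ is nonzero, and $x/\|x\|_1$ is a convex combination of the $v_i$.
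By~\eqref{eq:normalize}, $\tilde x/\|\tilde x\|_1$ is within $\eta=2\epsilon/t$ of $x/\|x\|_1$ in the
$1$-norm, and hence in the Euclidean norm. All anchors survive, by~\eqref{eq:thresh}.

Lemma~\ref{lem:spa} thus applies, with $\beta=80\kappa^2\epsilon/t$ and
$\sqrt R\,\beta\le80\theta\sigma\le\sigma/3$. After reordering,
$\|\tilde V-V'\|_F\le\sqrt R\,\beta$, so the smallest singular value of $\tilde V$ is at least
$2\sigma/3$. Since $G'$ is feasible for the NNLS problem,
\begin{align*}
\frac{2\sigma}3\,\|\tilde G-G'\|_F
&\le\|\tilde V\tilde G-\tilde X\|_F+\|\tilde VG'-\tilde X\|_F
\le2\|(\tilde V-V')G'-E\|_F\\
&\le2\sqrt T\,\big(\sqrt R\,\beta\gamma+\epsilon\big)\le2(80+1)\,\theta\sigma t .\qedhere
\end{align*}
\end{proof}

\subsection{Proof of the Recovery Guarantees in the Presence of Noise}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
By~\eqref{eq:noise} and Lemma~\ref{lem:estimate}, $\|\tilde G-G'\|_F<t\sqrt\delta/6<t$. For nonzero
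vectors, let
\[
d(x,y)=\left\|\frac x{\|x\|}-\frac y{\|y\|}\right\|=\sqrt{2-2\cos(x,y)} .
\]
Whenever $\|S^\ell g_i\|\ge t$, the vector $S^\ell\tilde g_i$ is nonzero, and~\eqref{eq:normalize}
gives
\begin{equation}\label{eq:move}
d(S^\ell\tilde g_i,S^\ell g_i)<\sqrt\delta/3 .
\end{equation}
By~\eqref{eq:basic} this always applies with $\ell=0$, which proves (i).

Still assuming $\|S^\ell g_i\|\ge t$, the triangle inequality shows that
$d(S^\ell\tilde g_i,\tilde g_j)$ differs from $d(S^\ell g_i,g_j)$ by less than $\frac23\sqrt\delta$,
which is less than half of $\sqrt{2\delta}$. The distance $\frac23\sqrt\delta$ corresponds to the
cosine $\tau=1-2\delta/9$. Hence
\begin{equation}\label{eq:gap}
\cos(S^\ell\tilde g_i,\tilde g_j)\
\begin{cases}
>\tau&\text{if }\cos(S^\ell g_i,g_j)=1,\\
<\tau&\text{if }\cos(S^\ell g_i,g_j)\le1-\delta .
\end{cases}
\end{equation}

For (ii), condition (E$_{L-1}$) makes~\eqref{eq:gap} available for all $\ell<L$. Let $i=(k,a)$ and
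$j=(m,b)$. Then $\cos(S^\ell g_i,g_j)=\cos(S^{a+\ell}h_k,S^bh_m)$. This equals $1$ if
$(k,a+\ell)=(m,b)$, and by (B$^*$) it is at most $1-\delta$ otherwise. Consequently
\[
\mu(i,j)>\tau\quad\Longleftrightarrow\quad k=m\ \text{ and }\ a\le b .
\]
So Cluster groups the indices by $k$, and Sort orders each group by $a$. The outputs are the rows
$\tilde g_{k,0}$, and~\eqref{eq:conclusion} follows from (i).

For (iii), let $\lambda h_k$ be the de-shifted average of $g_{k,0},\dots,g_{k,L-1}$. Since
$S^{L-1}h_k\ne0$, some $j$ with $n_j=L$ has $h_k[j]>0$, and so $\lambda=\frac1L\sum_aw_{k,a}$. Hence
$\|\lambda h_k\|\ge\frac1L\sum_a\|g_{k,a}\|>t$. Formula~\eqref{eq:average} uses each matrix entry at
most once, so the noisy average is within $\|\tilde G-G'\|_F$ of $\lambda h_k$. As
in~\eqref{eq:move}, its $d$-distance from $h_k$ is less than $\sqrt\delta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heads}]
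By (E$_1$), \eqref{eq:gap} holds with $\ell=1$. A row $(m,b)$ with $b\ge1$ has score above $\tau$,
as we see by taking $i=(m,b-1)$. A row $(m,0)$ has score below $\tau$, by (B$'$). So the selected
rows are the $\tilde g_{k,0}$, and Theorem~\ref{thm:noisy}(i) applies. The scores cost
$\order(TR^2)$ flops, and $R\le N$ by (C).
\end{proof}

\end{document}
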